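# The Sample Complexity of Learning S-Concave Densities: A Phase Transition at $s=-1/d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to learn an $s$-concave density on $\mathbb R^d$ in total variation distance. The result covers every $s$ from $0$ (log-concave) to $-\infty$ (quasi-concave), and it is tight up to factors that depend only on $d$. Let $R$ bound the height of the density times the volume of its support. At a fixed accuracy $\epsilon$, the sample complexity stays bounded as $R\to\infty$ when $s>-1/d$, grows as $\log\log R$ when $s=-1/d$, and grows as $\log R$ when $s<-1/d$. The exponent of $1/\epsilon$ rises from $(d+4)/2$ to $(d+5)/2$, both near the critical value and as $s\to-\infty$. The optimal bound is attained by an agnostic estimator that knows neither $s$ nor $R$. A second estimator uses a polylogarithmic factor more samples and can be evaluated by solving polynomially many convex programs of constant size.

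## 1 Introduction

Learning a distribution from independent samples is one of the basic problems of learning theory. It is impossible without assumptions on the density, and shape constraints are attractive assumptions because they require neither smoothness nor a choice of coordinates. For each such constraint, the first question is how many samples suffice to reach total variation distance $\epsilon$.

Two answers are well known. Birgé [3] showed that a univariate unimodal density needs $\Theta(\epsilon^{-3}\log R)$ samples, where $R$ bounds its height times the length of its support. Kur, Dagan and Rakhlin [18] showed that a log-concave density on $\mathbb R^d$ needs $\widetilde\Theta(\epsilon^{-(d+4)/2})$ samples, with no dependence on $R$. These classes are the two ends of the scale of $s$-concave densities, for which $f^s$ is convex when $s<0$. In this work we find the sample complexity along the whole scale, in every dimension.

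**What happens at the limit of heavy tails?** The $t$-distribution with $r$ degrees of freedom is $s$-concave for $s=-1/(d+r)$. Thus $s=-1/d$, which defines Borell's convex measures [4], is the limit of arbitrarily heavy tails. Existing rates for $s$-concave densities fix $s>-1/d$ and hide the dependence on $s$ in constants [11, 13]. As $r\to0$, the mass spreads over about $1/r$ dyadic length scales, so one might expect the sample complexity to grow like $1/r$. We show that it grows only like $\log(1/r)$.

### 1.1 Our Contributions

Let $\mathcal F(s,R)$ be the class of $s$-concave densities on $\mathbb R^d$ with $\|f\|_\infty\cdot\mathrm{vol}\{f>0\}\le R$. The choice $R=\infty$ imposes no restriction. Let $n^*(\epsilon,s,R)$ be the least sample size at which some estimator has expected total variation error at most $\epsilon$ for every $f\in\mathcal F(s,R)$. Define

$$\theta=1+ds,\qquad \kappa=\max\{-\theta,0\},\qquad L=\min\Big\{\log R,\ \frac1{\max\{\theta,0\}}\Big\},$$

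$$\Phi(\epsilon)=\log\big(1+\sqrt{\epsilon L}\big)+\min\{\kappa,\sqrt{\kappa\epsilon},1\}\log R,$$

with the conventions $1/0=\infty$ and $0\cdot\infty=0$.

**Theorem 1 (Main).** *For each $d\ge1$ there are $c,C,\epsilon_0>0$ such that, for all $s\in[-\infty,0]$, $R\in[e,\infty]$ and $0<\epsilon\le\epsilon_0$,*

$$c\,\epsilon^{-(d+5)/2}\,\Phi(\epsilon)\ \le\ n^*(\epsilon,s,R)\ \le\ C\,\epsilon^{-(d+5)/2}\,\Phi(\epsilon).$$

The theorem follows from Theorems 7 and 9. Table 1 lists its main cases.

**Structural Results.** Every density in $\mathcal F(s,R)$ can be recovered to error $O(\epsilon)$ by interpolating between $O(\Phi(\epsilon)/\epsilon)$ of its level sets (Theorem 3).

**Agnostic Learning.** With the optimal number of samples, an estimator that is told only $\epsilon$ has error at most $3\,\mathrm{OPT}+\epsilon$ (Theorem 7).

**Efficient Learning.** Given $s$ and $O(n^*\log^{d+1}n^*)$ samples, error $\epsilon$ is attained by an estimator that can be evaluated in polynomial time for fixed $d$ (Theorem 8). Here we use real arithmetic and count a convex program of constant size as one step.

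*Table 1: Sample complexity in total variation. A dash means that we know of no earlier bound specific to that regime.*

| Regime | Prior work | Ours (tight) |
|---|---|---|
| $s=0$ | $\widetilde\Theta(\epsilon^{-(d+4)/2})$ [18] | $\epsilon^{-(d+4)/2}$ |
| $\theta\ge\epsilon/2$, $R=\infty$ | $\widetilde O(\epsilon^{-(d+1)})$ for fixed $s$, $d\ge2$ [13] | $\epsilon^{-(d+4)/2}\theta^{-1/2}$ |
| $0<\theta\le\epsilon/2$, $R=\infty$ | – | $\epsilon^{-(d+5)/2}\log(\epsilon/\theta)$ |
| $s=-1/d$, $\log R\ge2/\epsilon$ | – | $\epsilon^{-(d+5)/2}\log(\epsilon\log R)$ |
| fixed $s\in(-\infty,-1/d)$ | – | $\epsilon^{-(d+4)/2}\log R$ |
| $s=-\infty$ | $\Theta(\epsilon^{-3}\log R)$ for $d=1$ [3] | $\epsilon^{-(d+5)/2}\log R$ |

### 1.2 Our Techniques

**Reduction to a One-Dimensional Profile.** By the Brunn–Minkowski inequality, the $d$-th root of the volume of a level set is a concave function $w(\tau)$ of a transformed height $\tau$. Interpolating between level sets loses no more volume than interpolating $w$ linearly. Few interpolation points are needed where $w$ is nearly constant, and also where $w(\tau)/\tau$ is nearly constant. At $s=-1/d$, the mass per length scale is essentially $(w(\tau)/\tau)^d$. A density can therefore spread over many scales only if this ratio changes slowly. This is the source of the second logarithm in $\log\log R$.

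**Binary Search over Level Sets.** Generic VC bounds for Boolean combinations of halfspaces lose logarithmic factors. We avoid them by taking affine images of a fixed list of shapes and locating each point among the level sets by binary search. Most tests in the search then see only a small part of the sample.

**Comparison with Baseline Functions.** A baseline function $\varphi$ is one for which $\varphi^s$ is affine. Comparison with such functions was used for $s=0$ by Lovász and Vempala [21], and for $s<0$ by Balcan and Zhang [2], whose name for them we adopt. Since $\{f\ge\varphi\}$ is convex, sample counts in a few regions around $x$ can certify that $f(x)\ge\varphi(x)$. This gives the efficient estimator. The lower bound perturbs a radial density by taking its minimum with baseline functions.

## 2 Related Work

**Log-Concave Densities.** Univariate learning in total variation is treated in [8, 9]. Diakonikolas, Kane and Stewart [10] proved a multivariate bound of $\widetilde O(\epsilon^{-(d+5)/2})$ by approximating level sets with polytopes and applying the VC inequality. Our first estimator follows that plan, adding interpolation and binary search. Kur, Dagan and Rakhlin [18] proved an upper bound of $O(\epsilon^{-(d+4)/2}\log^{d(d+1)/2}(1/\epsilon))$ and a lower bound of $\Omega(\epsilon^{-(d+4)/2})$. Hellinger rates appear in [16, 18].

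**S-Concave Densities.** Koenker and Mizera [17] proposed estimators based on Rényi divergences, and Han and Wellner [14] proved their consistency. Doss and Wellner [11] obtained the Hellinger rate $n^{-2/5}$ for maximum likelihood when $d=1$ and $s>-1$. Han [13] obtained the squared Hellinger rate $n^{-2/(d+1)}$, up to logarithms, for $d\ge2$ and fixed $s>-1/d$. The resulting total variation exponent is suboptimal for $d\ge3$. To our knowledge, the dependence on $s$ was not known in any dimension.

**Efficient Estimators.** The log-concave maximum likelihood estimator is computable in polynomial time [1]. For convex regression, Kur and Putterman [19] reach near-optimal rates in time $n^{O(d)}$ by fitting affine functions on simplices spanned by random points. Our second estimator similarly enumerates regions spanned by the data. Its output is a lower confidence band, as in the univariate work of Hengartner and Stark [15].

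## 3 Preliminary

**Notations.** We write $|K|$ for volume, $B$ for the Euclidean unit ball, and $\mu_n$ for the empirical measure. All constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d$. We assume $0<\epsilon\le\epsilon_0(d)$ and put $D=\epsilon^{-(d-1)/2}$. Standard results that we use are stated in Appendix H.

For $t,t'>0$ and $\lambda\in[0,1]$, let
$$M_s(t,t';\lambda)=\big((1-\lambda)t^s+\lambda t'^s\big)^{1/s},$$
defined by its limit at $s=0$ and $s=-\infty$.

**Definition 1.** A function $f\ge0$ is *$s$-concave* if $f((1-\lambda)x+\lambda y)\ge M_s(f(x),f(y);\lambda)$ whenever $f(x)f(y)>0$. A *baseline function* has the form $\ell^{1/s}$ on $\{\ell>0\}$, with $\ell$ affine. For $s=0$ it has the form $e^{-\ell}$, and for $s=-\infty$ it is a positive constant.

The classes grow as $s$ decreases, and each is closed under minima. For upper bounds we assume $\Phi<\infty$. Then $f$ is essentially bounded (Appendix B), and after a change on a null set it is upper semicontinuous and at most $\|f\|_\infty$. For $0<t<\|f\|_\infty$, the level set $K(t)=\{f\ge t\}$ is a convex body, and

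$$(1-\lambda)K(t)+\lambda K(t')\subseteq K\big(M_s(t,t';\lambda)\big).\tag{1}$$

The definition of $\Phi$ gives

$$\Phi(\epsilon)\le\Phi(z\epsilon)\le\sqrt z\,\Phi(\epsilon)\qquad(z\ge1).\tag{2}$$

## 4 Structural Results: A Toolkit

All proofs are in the appendices.

### 4.1 One-Dimensional Case

The first lemma is a multiplicative form of the classical quadratic rate for piecewise linear approximation [22].

**Lemma 2 (Interpolation).** *Let $w$ be positive, nondecreasing and concave on $(0,\infty)$. Let $W$ and $S$ be the increments of $\log w(\tau)$ and $\log(\tau/w(\tau))$ over a compact interval $I$. For $\eta\in(0,1]$ there are*
$$O\big(\eta^{-1/2}+\min\{\sqrt{WS/\eta},\ W/\eta,\ S/\eta\}\big)$$
*knots in $I$, including its endpoints, whose piecewise linear interpolant is at least $(1-\eta)w$ on $I$. Between consecutive knots, at least one of $w(\tau)$ and $\tau/w(\tau)$ grows by a factor of at most $e$.*

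### 4.2 High-Dimensional Case

Given heights $\|f\|_\infty>t_1>\dots>t_k>0$, define
$$\widetilde K(t)=(1-\lambda)K(t_j)+\lambda K(t_{j+1})\qquad(t_{j+1}<t\le t_j),$$
where $\lambda$ solves $M_s(t_j,t_{j+1};\lambda)=t$. If $s=-\infty$, take $\lambda=0$. Put $\widetilde K(t)=\emptyset$ for $t>t_1$ and $\widetilde K(t)=K(t_k)$ for $t\le t_k$. By (1), $\widetilde K(t)\subseteq K(t)$.

**Theorem 3 (Few Level Sets).** *For $f\in\mathcal F(s,R)$ there are $k\le C\Phi(\epsilon)/\epsilon$ heights such that*
$$\int_0^\infty|\widetilde K(t)|\,dt\ge1-C\epsilon.$$
*If $s>-\infty$, then for each $j$, one of $K(t_j)$ and $K(t_{j+1})$ contains a positive homothet of the other that fills at least a $(2e)^{-d}$ fraction of its volume.*

We next replace the level sets by polytopes. Write $K^+=K+\epsilon(K-K)$.

**Lemma 4 (Shapes).** *There is a list of at most $e^{CD}$ polytopes, each with at most $e^{CD}$ vertices, such that every convex body $K$ satisfies $K\subseteq Q\subseteq K^+$ for some affine image $Q$ of a listed polytope.*

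**Definition 2.** A *search function* of size $k$ consists of an exponent $s\in[-\infty,0]$, heights $t_1>\dots>t_k>0$, and affine images $Q_1,\dots,Q_k$ of listed polytopes.

To evaluate it at $x$, start with $(j,j')=(0,k+1)$. While $j'-j>1$, let $i=\lfloor(j+j')/2\rfloor$, and set $j'=i$ if $x\in Q_i$ and $j=i$ otherwise. The final $j$ is the *leaf* of $x$. The value is $t_1$ at leaf $0$ and is $0$ at leaf $k$. At any other leaf it is $M_s(t_j,t_{j+1};\lambda)$, for the least $\lambda\in[0,1]$ with $x\in(1-\lambda)Q_j+\lambda Q_{j+1}$. Such a $\lambda$ exists because $x\in Q_{j+1}$.

Let $\mathcal H_{N,\epsilon}$ be the set of search functions of size at most $N$ and integral one.

**Theorem 5 (Search Functions).**

*(a) If $N\ge C\Phi(\epsilon)/\epsilon$, every $f\in\mathcal F(s,R)$ is within total variation distance $C\epsilon$ of $\mathcal H_{N,\epsilon}$.*

*(b) The class $\mathcal A_{N,\epsilon}=\{\{h>h'\}:h,h'\in\mathcal H_{N,\epsilon}\}$ has VC dimension at most $CND$.*

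The efficient estimator needs simpler pieces. A *tent* is a baseline function restricted to a $d$-dimensional simplex, taking at most two distinct values at the vertices. It is zero outside the simplex.

**Theorem 6 (Tents).** *For $f\in\mathcal F(s,R)$ there are at most $CD\Phi(\epsilon)/\epsilon$ tents, each bounded above by $f$, whose maximum has integral at least $1-C\epsilon$.*

## 5 Applications: Learning S-Concave Densities

### 5.1 Sample-Optimal Agnostic Learning

We apply the minimum distance method of Yatracos [24].

> **Algorithm 1.** *Input:* $n$ samples and $\epsilon$.
> 1. Set $\eta=c\epsilon$ and $N=\lceil n\eta^{(d+3)/2}\rceil$.
> 2. Output $\hat h\in\mathcal H_{N,\eta}$ minimizing $\sup_{A\in\mathcal A_{N,\eta}}|\int_Ah-\mu_n(A)|$ to within $\eta$.

**Theorem 7.** *Let the samples come from any distribution $P$. For every $(s,R)$ with $n\ge C\epsilon^{-(d+5)/2}\Phi(\epsilon)$,*
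$$\mathbb E\,d_{TV}(\hat h,P)\le3\inf_{f\in\mathcal F(s,R)}d_{TV}(f,P)+\epsilon.$$
*With probability $1-\delta$, the error exceeds this bound by at most $\sqrt{2\log(1/\delta)/n}$.*

### 5.2 Efficient Learning

A *sample polytope* is a bounded, full-dimensional intersection of at most $(d+1)(2d+1)$ halfspaces, each with boundary spanned by $d$ sample points. Polytopes *surround* $x$ if every closed halfspace containing $x$ contains one of them. Put $\gamma=C\log n/n$ and
$$b(T)=\big(\sqrt{\mu_n(T)}-\sqrt\gamma\big)_+^2.$$

> **Algorithm 2.** *Input:* $n>d$ samples, $s$, and a point $x$.
> 1. Enumerate the tuples $(T_1,\dots,T_{2^d})$ of sample polytopes that surround $x$.
> 2. For each tuple, find the supremum of $\varphi(x)$ over baseline functions defined on all the $T_i$ and satisfying $\int_{T_i}\varphi\le b(T_i)$ for all $i$.
> 3. Output the largest value as $\hat f(x)$, or $0$ if there is none.

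There are $n^{O(1)}$ tuples. A tuple surrounds $x$ exactly when every choice of one vertex from each polytope has $x$ in its convex hull, which takes constant time to check. For finite $s$, Step 2 minimizes $\ell(x)$ under convex constraints on the $d+1$ coefficients of $\ell$. For $s=-\infty$, its value is $\min_ib(T_i)/|T_i|$.

**Theorem 8.** *Let $f\in\mathcal F(s,R)$. With probability at least $1-1/n$, we have $\hat f\le f$ everywhere and*
$$\int(f-\hat f)\le C\epsilon+C\sqrt{\frac{\epsilon^{-(d+1)/2}\,\Phi(\epsilon)\log^{d+1}n}{n}}.$$

The same bound holds for the total variation error of $\hat f/\int\hat f$. Hence $O(n^*\log^{d+1}n^*)$ samples give error $\epsilon$.

## 6 Lower Bounds

**Theorem 9.** *For all $s\in[-\infty,0]$ and $R\in[e,\infty]$, we have $n^*(\epsilon,s,R)\ge c\,\epsilon^{-(d+5)/2}\Phi(\epsilon)$.*

The two terms of $\Phi$ come from different hard instances. The first comes from perturbing a density comparable to $\|x\|^{-d}/\log\|x\|$, and the second from perturbing $\|x\|^{-d}$. In particular, the unrestricted class $\mathcal F(s,\infty)$ has finite sample complexity if and only if $s>-1/d$.

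## 7 Conclusions

We have determined the sample complexity of learning $s$-concave densities as a function of the accuracy, the exponent $s$ and the range $R$. We have not tracked the dependence of the constants on $d$, and we have not analyzed the bit complexity of Algorithm 2. Whether an efficient estimator can match Theorem 7 for all $s$ is left open.

## References

[1] B. Axelrod, I. Diakonikolas, A. Sidiropoulos, A. Stewart and G. Valiant. A polynomial time algorithm for log-concave maximum likelihood via locally exponential families. *NeurIPS*, 2019.

[2] M.-F. Balcan and H. Zhang. Sample and computationally efficient learning algorithms under s-concave distributions. *NIPS*, 2017.

[3] L. Birgé. Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.*, 1987.

[4] C. Borell. Convex set functions in $d$-space. *Period. Math. Hungar.*, 1975.

[5] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

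[6] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

[7] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.

[8] S.-O. Chan, I. Diakonikolas, R. Servedio and X. Sun. Efficient density estimation via piecewise polynomial approximation. *STOC*, 2014.

[9] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[10] I. Diakonikolas, D. Kane and A. Stewart. Learning multivariate log-concave distributions. *COLT*, 2017.

[11] C. Doss and J. Wellner. Global rates of convergence of the MLEs of log-concave and $s$-concave densities. *Ann. Statist.*, 2016.

[12] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[13] Q. Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.*, 2021.

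[14] Q. Han and J. Wellner. Approximation and estimation of $s$-concave densities via Rényi divergences. *Ann. Statist.*, 2016.

[15] N. Hengartner and P. Stark. Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.*, 1995.

[16] A. Kim and R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.

[17] R. Koenker and I. Mizera. Quasi-concave density estimation. *Ann. Statist.*, 2010.

[18] G. Kur, Y. Dagan and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

[19] G. Kur and E. Putterman. Efficient minimax optimal estimators for multivariate convex regression. arXiv:2205.03368, 2022.

[20] M. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.*, 1992.

[21] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

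[22] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.

[23] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

[24] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A Proof of Lemma 2

Both $w(\tau)$ and $\tau/w(\tau)$ are nondecreasing. Put $Y=\min\{W,S\}$ and $Z=W+S$. Then $YZ\le2WS$, and $Z$ is the logarithmic length of $I$.

**Case 1: $Y\le\eta Z$.** On an interval $[\tau_0,\tau_1]$, the chord of $w$ is at least $w(\tau_0)$ and at least $\tau w(\tau_1)/\tau_1$, as one checks at the endpoints. It is therefore at least $e^{-\eta}w$ if either $\log w$ or $\log(\tau/w)$ increases by at most $\eta$. So $2+Y/\eta$ knots suffice. In this case $Y/\eta\le\sqrt{YZ/\eta}$, which gives the claimed bound.

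**Case 2: $Y>\eta Z$.** Now $Z\le\sqrt{YZ/\eta}\le Y/\eta$. Cover $I$ by blocks $[\tau_i,\tau_{i+1}]$, where $\tau_i=2^i\min I$. Put
$$\omega_i=\frac{\tau_i\big(w'_+(\tau_i)-w'_-(\tau_{i+1})\big)}{w(\tau_i)}\le1.$$

Cut block $i$ at $p$ equal steps in $\tau$, and also at $p$ equal steps in slope. On each resulting piece, the error of the chord is at most the length times the change in slope, hence at most $\omega_iw(\tau_i)/p^2$. Thus $O(1+\sqrt{\omega_i/\eta})$ knots suffice for the block. Adding knots only raises the interpolant, so we may truncate the last block at $\max I$.

Write $z_i=w(\tau_i)/\tau_i$. Concavity gives
$$w'_+(\tau_i)\le\min\Big\{z_i,\ \frac{w(\tau_i)-w(\tau_{i-1})}{\tau_{i-1}}\Big\},\qquad w'_-(\tau_{i+1})\ge2z_{i+2}-z_{i+1}\ge2z_{i+2}-z_i.$$
Using $w'\ge0$ and $1-1/x\le\log x$, we get
$$\omega_i\le2\log\frac{w(\tau_i)}{w(\tau_{i-1})},\qquad\omega_i\le2\log\frac{z_i}{z_{i+2}}.$$

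Leave out the first block and the last two. There remain $O(Z)$ blocks, and for them these bounds telescope to $\sum\omega_i\le4Y$. By Cauchy–Schwarz, the total number of knots is $O(\eta^{-1/2}+Z+\sqrt{YZ/\eta})$, as required.

The last assertion of the lemma holds in Case 1 because $\eta\le1$, and in Case 2 because consecutive knots have ratio at most $2$. ∎

## B Proof of Theorem 3

**Normalization.** If $R<\infty$, then $\|f\|_\infty<\infty$. Otherwise $\theta>0$, so $f$ is $s'$-concave for some $s'\in(-1/d,0)$. Suppose $f$ were essentially unbounded. By (1) and Brunn–Minkowski, $|K(t)|^{1/d}$ would be a positive concave function of $t^{s'}$ on $(0,\infty)$. This gives $|K(t)|\ge|K(1)|t^{ds'}$ for $t\ge1$, which is not integrable.

So $f$ is bounded. After dilating space, we may assume $\|f\|_\infty=1$ and $|\{f>0\}|\le R$.

**The case $s=-\infty$.** Use the heights $e^{-j\epsilon}$ for $1\le j\le\lceil\epsilon^{-1}\log R\rceil$, and $j\epsilon/R$ for $1\le j\le1/\epsilon$. Rounding $f$ down to a height, or to zero, loses at most $\epsilon f+\epsilon/R$ on the support. The total loss is at most $2\epsilon$. Since $\Phi\ge\log R$ here, the claim follows.

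**The profile.** Now let $a=-s<\infty$. For $u>0$, put
$$y(u)=\frac{1-e^{-au}}a,\qquad\tau(u)=e^{au}y(u),\qquad V(u)=|K(e^{-u})|,\qquad m(u)=e^{-u}V(u),$$
with $y(u)=u$ if $a=0$. Then $\int m=1$ and $m(u)\le\min\{1,Re^{-u}\}$.

Taking $M_s$-means of heights corresponds to taking arithmetic means of $\tau$. By (1) and Brunn–Minkowski, $w=V^{1/d}$ is a positive, nondecreasing, concave function of $\tau$. Brunn–Minkowski also shows that $|\widetilde K|^{1/d}$ is at least the linear interpolant of $w$ at the chosen heights.

The function $\sigma=d\log(\tau/w)$ is continuous and nondecreasing, and
$$m(u)=e^{-\sigma(u)}e^{-\theta u}y(u)^d.\tag{3}$$

**Step 1: locating the mass.** Suppose $\theta>0$. Choose $v\in[1/(2\theta),1/\theta]$ with $m(v)\le2\theta$. Since $y(u)/u$ is nonincreasing, (3) gives
$$m(u)\le2\theta e^{1-\theta u}(2\theta u)^d\le C\theta e^{-\theta u/2}\qquad(u\ge1/\theta).$$

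Fix an integer $i\ge1$ and put $U=2iL$, noting that $L\ge1$. Then $\int_U^\infty m\le Ce^{-i}$. This follows from the last display if $L=1/\theta$, and from $m\le Re^{-u}$ if $L=\log R$.

Let $J_i$ be the convex hull of $\{u\in[e^{-i},U]:m(u)\ge e^{-i}/U\}$. These compact intervals increase with $i$, and
$$\int_{(0,\infty)\setminus J_i}m\le Ce^{-i}.\tag{4}$$

**Step 2: interpolation on $J_i$.** We claim that $O(i\,\Phi(\eta)/\eta)$ knots give relative accuracy $\eta\in(0,1]$ on a nonempty $J_i=[u_0,u_1]$.

First, $y(U)/y(1)\le Ci$. If $a\le1/(2d)$, then $L\le2$ and the ratio is at most $U\le4i$. Otherwise it is at most $1/(1-e^{-a})\le C$. Also $y(e^{-i})\ge e^{-i}y(1)$ by concavity. Using (3) and $m(u_1)\ge e^{-i}/U$, we obtain for $u\in J_i$
$$\sigma(u_1)-\sigma(u)\le\log\big(Lm(u)\big)+S_0,\qquad S_0=Ci(1+\kappa L).\tag{5}$$

Split $J_i$ into intervals according to the value of $\sigma(u_1)-\sigma(u)$. Let $I_0$ correspond to values in $[0,S_0]$, and $I_j$ to values in $[S_0+j-1,S_0+j]$ for $j\ge1$.

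On $I_0$ we have $S\le S_0$. We also have $W\lesssim iL$, because $e^{-i}/U\le V(u_0)\le V(u_1)\le e^U$. So Lemma 2 uses
$$O\Big(\frac i\eta\min\big\{\sqrt{\eta L(1+\kappa L)},\ L,\ 1+\kappa L\big\}\Big)$$
knots. If $\kappa L\le1$, the minimum is $O(\min\{\sqrt{\eta L},1\})$, which is bounded by a constant times the first term of $\Phi(\eta)$. If $\kappa L>1$, then $L=\log R$ and the minimum is at most twice the second term.

On $I_j$ with $j\ge1$, inequality (5) gives $1/L_j\le m\le1$, where $L_j=Le^{1-j}$. So $I_j$ is empty unless $L_j\ge1$, and its length is at most $L_j$. Since $\log V=u+\log m$, we have $W\le L_j+\log L_j$ there, while $S\le1$. Lemma 2 uses $O(\eta^{-1}\min\{\sqrt{\eta L_j},1\})$ knots. Finally,
$$\sum_{j\ge1}\min\{\sqrt{\eta L_j},1\}\lesssim\log(1+\sqrt{\eta L}),$$
which proves the claim.

**Step 3: combining the intervals.** Use accuracy $\eta_i=\epsilon e^{(i-1)/2}$ on $J_i$ for $i\le i^*$, where $i^*$ is the last index with $\eta_i\le1$. Take the union of the knots. By (2), their number is
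$$O\Big(\sum_i ie^{-(i-1)/4}\,\Phi(\epsilon)/\epsilon\Big)=O(\Phi(\epsilon)/\epsilon).$$
On $J_i$, the relative loss of volume is at most $d\eta_i$. By (4) and $e^{-i^*}<\epsilon^2$, the total loss of mass is at most
$$d\eta_1+C\sum_{i\ge2}\eta_ie^{-i}+Ce^{-i^*}\le C\epsilon.$$

**Step 4: consecutive level sets.** All knots lie in $J_{i^*}$. So between consecutive knots $\tau_j<\tau_{j+1}$, one of $w$ and $\tau/w$ grows by a factor of at most $e$.

In the first case, use $K(t_j)\subseteq K(t_{j+1})$. In the second, take a point $z$ in the level set with parameter $\tau_j/2$. By (1),
$$(1-\lambda)z+\lambda K(t_{j+1})\subseteq K(t_j)\qquad\text{for }\lambda=\tau_j/(2\tau_{j+1}),$$
and $\lambda w(\tau_{j+1})\ge w(\tau_j)/(2e)$. ∎

## C Proofs of Lemma 4 and Theorem 5

**Proof of Lemma 4.** For $d=1$, a single interval suffices. For $d\ge2$, Fact 2 gives an $\epsilon/2$-net of size $e^{CD}$ for the compact convex subsets of $dB$. For each member $K'$, list the convex hull of the grid cubes of diameter $\epsilon/2$ that meet $K'+(\epsilon/2)B$. It has $O(\epsilon^{-d})\le e^{CD}$ vertices.

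After an affine map, $B\subseteq K\subseteq dB$. Some listed polytope $Q$ then satisfies $K\subseteq Q\subseteq K+2\epsilon B\subseteq K^+$. ∎

**Proof of Theorem 5(a).** Take the heights of Theorem 3 and polytopes with $K(t_j)\subseteq Q_j\subseteq K(t_j)^+$. Let $h$ be the resulting search function. We show that
$$\widetilde K(t)\subseteq\{h\ge t\}\subseteq K(t)^+\qquad(t>0).\tag{6}$$

The map $K\mapsto K^+$ is monotone and commutes with Minkowski combinations. Together with (1), this gives $x\in K(h(x))^+$ whenever $h(x)>0$. That is the second inclusion.

For the first, let $x\in\widetilde K(t)$ with $t_{j+1}<t\le t_j$. Then $x\in Q_i$ for all $i>j$, so the leaf of $x$ is at most $j$. If it is smaller than $j$, then $h(x)\ge t_j$. If it equals $j$, then $h(x)\ge t$ by the definition of $\widetilde K(t)$. If instead $t\le t_k$, then $x\in Q_k$, so its leaf is below $k$ and $h(x)\ge t_k$.

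In John's position $-K\subseteq dK$, so $|K^+|\le(1+(d+1)\epsilon)^d|K|$. Integrating (6) over $t$ gives $\|h-f\|_1\le C\epsilon$. Normalizing $h$ only rescales its heights, and at most doubles the error. ∎

**Proof of Theorem 5(b).** We count the subsets, or traces, that $\mathcal A_{N,\epsilon}$ cuts out of $n$ points.

*Single tests.* Consider the tests "$x\in Q$" and "one leaf formula exceeds another at $x$". We claim that each type has at most $e^{CD}(p+1)^C$ traces on $p$ points.

Fix the listed polytopes involved. There are at most four, so this can be done in $e^{CD}$ ways. By Carathéodory's theorem, $Q$ is a union of simplices spanned by its vertices. Likewise, a leaf formula is the maximum of the same formula over pairs of such simplices, with value $0$ when no $\lambda$ exists.

A test at $x$ is therefore determined by $e^{CD}$ elementary tests. The input of an elementary test is $x$ together with $O(1)$ vertices of the listed polytopes. Its parameters are the affine maps, heights and exponents, which amount to $O(1)$ real numbers. Elementary tests are definable in the real exponential field by a formula depending only on $d$, with constant leaves and $s\in\{0,-\infty\}$ as separate cases. Fact 3, applied to $pe^{CD}$ inputs, proves the claim.

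*Assignments to leaves.* Fix the size $k\le N$. At depth $q$ the search has at most $2^q\le N$ nodes, and they receive disjoint sets of points. Given the earlier outcomes, the AM–GM inequality bounds the number of outcomes at this depth by
$$e^{CD2^q}(1+n/2^q)^{C2^q}.$$
We have $\sum_{2^q\le N}2^q\log(1+n/2^q)\le2N\log(1+n/N)+CN$. So there are at most $\exp\big(CN(D+\log(1+n/N))\big)$ assignments of the points to leaves.

*Comparing two functions.* Fix the assignments for $h$ and $h'$. Fix also how their heights interleave, including ties, which can be done in at most $3^{2N}$ ways.

The values at a leaf lie in a known range: $\{t_1\}$, $[t_{j+1},t_j]$ or $\{0\}$. If a point's two ranges are disjoint, its comparison is already determined. If two ranges meet, one contains the lower endpoint of the other. Each number lies in at most two ranges of a given function, so only $O(N)$ pairs of ranges meet. These pairs receive disjoint sets of points. The single-test bound and AM–GM then give at most $e^{CND}(1+n/N)^{CN}$ outcomes.

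If the $n$ points are shattered, it follows that $n\log2\le CN(D+\log(1+n/N))$. Since $D\ge1$, this forces $n\lesssim ND$. ∎

## D Proof of Theorem 6

We apply the nearest-point construction of [7, 12] to a Minkowski sum.

**Lemma 10.** *Let $A_0,A_1$ be convex bodies with $B\subseteq A_i\subseteq CB$, and put $A_\lambda=(1-\lambda)A_0+\lambda A_1$. There are $O(D)$ pairs of possibly degenerate simplices $\Delta_0\subseteq A_0$, $\Delta_1\subseteq A_1$ such that, for every $\lambda\in[0,1]$, the sets $(1-\lambda)\Delta_0+\lambda\Delta_1$ cover $(1-C'\epsilon)A_\lambda$.*

*Proof.* For $d=1$, take $\Delta_i=A_i$. For $d\ge2$, enclose $A=A_0+A_1$ in a centered cube of bounded size whose boundary is at distance at least $1$ from $A$. Triangulate this boundary into $O(D)$ faces of diameter at most $\sqrt\epsilon$.

For a vertex $q$, let $z(q)$ be its nearest point in $A$, and let $\nu(q)$ be the unit vector along $q-z(q)$. Both maps are $O(1)$-Lipschitz. Write $z(q)=z_0(q)+z_1(q)$ with $z_i(q)\in A_i$. For each face, let $\Delta_i$ be the convex hull of $0$ and the points $z_i(q)$ at its vertices.

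Fix a vertex $q$ of a face and put $\nu=\nu(q)$. Every vertex $q'$ of that face satisfies
$$\langle z(q)-z(q'),\nu\rangle\le\langle z(q)-z(q'),\nu-\nu(q')\rangle\le C'\epsilon.$$
Support functions add, and $h_A(\nu)=\langle z(q),\nu\rangle$. Hence $\langle z_i(q'),\nu\rangle\ge h_{A_i}(\nu)-C'\epsilon$ for $i=0,1$.

Let $F$ be the piecewise affine map on the boundary with vertex values $(1-\lambda)z_0(q)+\lambda z_1(q)$. For $x$ in the face, both $x$ and $F(x)$ have inner product at least $(1-C'\epsilon)h_{A_\lambda}(\nu)$ with $\nu$. So the straight-line homotopy from the identity to $F$ avoids the interior of $(1-C'\epsilon)A_\lambda$.

Extend $F$ to the cube by $F(tx)=tF(x)$. By homotopy invariance of degree, its compact image contains $(1-C'\epsilon)A_\lambda$. This image lies in the union of the sets $(1-\lambda)\Delta_0+\lambda\Delta_1$. ∎

Now take the heights of Theorem 3. Consider the pairs $(K(t_j),K(t_j))$ and, if $s>-\infty$, the pairs $(K(t_j),K(t_{j+1}))$. In each pair, one body contains a homothet of the other of comparable volume. Put this homothet in John's position. The larger body then contains $B$ and has bounded volume, so it lies in $CB$.

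Translating and scaling the two bodies separately only reparametrizes their Minkowski combinations, up to homothety. Thus Lemma 10 gives $O(D)$ pairs of simplices for each pair of level sets. Their combinations cover a $1-C\epsilon$ fraction of every $\widetilde K(t)$.

For a pair of simplices at heights $t\ge t'$, give each vertex the height of its simplex. Form a tent on every $d+1$ affinely independent vertices of the pair. There are $O(1)$ such tents, and each is at most $f$ by $s$-concavity.

Let $x\in(1-\lambda)\Delta_0+\lambda\Delta_1$. Among the representations of $x$ as a convex combination of the vertices, minimize the weight on $\Delta_1$. This linear program has an optimal solution supported on affinely independent vertices. Outside a null set of $x$, there are exactly $d+1$ of them. The corresponding tent is at least $M_s(t,t';\lambda)$ at $x$.

The maximum of all the tents therefore has integral at least $(1-C\epsilon)\int|\widetilde K(t)|\,dt\ge1-C'\epsilon$. ∎

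## E Proof of Theorem 7

We may replace $\mathcal H_{N,\eta}$ by a countable $L^1$-dense subset to ensure measurability. Write $\|\cdot\|$ for the supremum norm over $\mathcal A_{N,\eta}$. For any $h\in\mathcal H_{N,\eta}$,
$$d_{TV}(\hat h,h)=\|\hat h-h\|\le2\|h-\mu_n\|+\eta.$$
Hence
$$d_{TV}(\hat h,P)\le3\,d_{TV}(h,P)+2\|\mu_n-P\|+\eta.$$

The assumption on $n$ and (2) give $N\ge C\Phi(\eta)/\eta$. By Theorem 5(a), $d_{TV}(h,P)$ can be made at most $\inf_fd_{TV}(f,P)+C\eta$. By Theorem 5(b), the VC dimension is $O(N\eta^{-(d-1)/2})=O(n\eta^2)$. Fact 4 now gives both claims, once the constant in $\eta=c\epsilon$ is small enough. ∎

## F Proof of Theorem 8

Let $\mu$ have density $f$. Almost surely the sample is in general position. By Fact 5, with probability at least $1-1/n$, every intersection $T$ of at most $(d+1)(2d+1)$ halfspaces satisfies
$$\mu(T)-4\sqrt{\gamma\mu(T)}\le b(T)\le\mu(T).\tag{7}$$
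We work on this event.

**The estimate is a lower bound.** Let $\varphi$ be feasible for a tuple surrounding $x$. By (7), each $T_i$ contains a point $x_i$ with $f(x_i)\ge\varphi(x_i)$. The point $x$ lies in their convex hull, since otherwise a separating halfspace would contain $x$ and none of the $T_i$. The set $\{f\ge\varphi\}$ is convex, so $f(x)\ge\varphi(x)$. Thus $\hat f\le f$.

**Cells of a tent.** Fix a tent $\varphi$ from Theorem 6, with mass $p\le1$. Build a binary tree whose leaves are the vertices of its simplex. If the tent has two heights, let the root separate them. The *weight* of a node is the sum of the barycentric coordinates below it. Each of the $d$ internal nodes gives a coordinate, namely the weight of its left child divided by its own weight.

Under the uniform distribution on the simplex, these coordinates are independent beta variables. Since $\varphi$ depends only on the root coordinate, they remain independent under $\varphi/p$.

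For an interior point $x$, comparing each coordinate with its value at $x$ divides the simplex into $2^d$ closed cells. Each cell is an intersection of $2d+1$ halfspaces.

These cells surround $x$. To see this, fix an affine function, and assign to each node its weighted average over the leaves below that node. At every node, choose the side that moves weight toward the child with the larger average at $x$. By induction from the leaves, every average on the resulting cell is at least its value at $x$.

Let $\alpha(x)$ be the least $\varphi$-mass of a cell. For $x$ drawn from $\varphi/p$, independence gives $\alpha(x)=p\prod_{i=1}^dU_i$, with the $U_i$ independent and uniform on $[0,1/2]$. Integration yields
$$\int\varphi\cdot\min\{1,16\gamma/\alpha\}\le C\gamma\log^dn.\tag{8}$$

**Replacing cells by sample polytopes.** Consider a halfspace $H=\{\ell\ge0\}$. The affine functions that are nonnegative at the sample points in $H$, and nonpositive at the other sample points, form a pointed polyhedral cone. Each extreme ray vanishes at $d$ affinely independent sample points, and $\ell$ is a nonnegative combination of at most $d+1$ extreme rays. The intersection of the corresponding halfspaces lies in $H$ and contains the same sample points.

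Hence each cell $\Gamma$ contains a set $T$, cut out by at most $(d+1)(2d+1)$ sample-spanned halfspaces, with $b(T)=b(\Gamma)$. Suppose $\alpha(x)>16\gamma$. Since $\mu(\Gamma)\ge\int_\Gamma\varphi\ge\alpha(x)$, inequality (7) gives $b(T)>0$ and
$$\Big(1-4\sqrt{\gamma/\alpha(x)}\Big)\int_T\varphi\le b(T).$$
In particular, $T$ holds more than $n\gamma\ge d+1$ sample points, so it is full-dimensional. The sets $T$ are thus sample polytopes surrounding $x$, and
$$\hat f(x)\ge\Big(1-4\sqrt{\gamma/\alpha(x)}\Big)\varphi(x).$$
This inequality is trivial when $\alpha(x)\le16\gamma$.

**Summing over tents.** Let $\varphi_j$ be the tents, and let $g$ be their maximum. Partition $\{g>0\}$ into sets $E_j$ on which $g=\varphi_j$. By Cauchy–Schwarz, $\int g\le1$ and (8),
$$\int(g-\hat f)_+\le\sum_j\int_{E_j}\varphi_j\min\Big\{1,4\sqrt{\gamma/\alpha_j}\Big\}\lesssim\sqrt{\frac{D\Phi(\epsilon)}\epsilon\,\gamma\log^dn}.$$
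Adding $\int(f-g)\le C\epsilon$ completes the proof. ∎

## G Proof of Theorem 9

It suffices to treat finite $R$, since the classes grow with $R$ and we can let $R\to\infty$. By (2), it also suffices to prove the bound for error $c\epsilon$ in place of $\epsilon$. We use Assouad's method [9] in the following form.

**Lemma 11.** *Let $f_0$ be an even, integrable, $s$-concave function, and let $\mu$ be the probability measure proportional to it. Let $f_1,\dots,f_J$ be $s$-concave, with $(1-C\epsilon)f_0\le f_i\le f_0$ and $f_i=f_0$ outside a set $\Omega_i$. Suppose that the $2J$ sets $\pm\Omega_i$ are disjoint, that $\mu(\Omega_i)\lesssim1/J$, and that*
$$\int(f_0-f_i)\gtrsim\frac\epsilon J\int f_0.$$
*For $\xi\in\{\pm1\}^J$, let $f_\xi$ be the density proportional to $\min_if_i(\xi_ix)$. These densities are $s$-concave. If $n\le cJ/\epsilon^2$, every estimator has expected error at least $c\epsilon$ on one of them.*

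*Proof.* Minima preserve $s$-concavity. By symmetry and disjointness, the normalizing constant $Z\asymp\int f_0$ does not depend on $\xi$.

Changing $\xi_i$ changes the density only on $\pm\Omega_i$, and by a factor $1+O(\epsilon)$. The squared Hellinger distance between the two densities is $O(\epsilon^2/J)$. So for small $c$, their $n$-fold products have total variation distance at most $1/2$.

The two densities have $L^1$ distance $2\int(f_0-f_i)/Z\gtrsim\epsilon/J$ on $\pm\Omega_i$. Averaged over $\xi$, the expected $L^1$ error of any estimator on $\pm\Omega_i$ is therefore $\Omega(\epsilon/J)$. Sum over $i$. ∎

### G.1 Bounded $L$

Take $f_0=e^{-\|x\|^2/2}\mathbf 1_B$. Pack $J\asymp\epsilon^{-d/2}$ disjoint open balls $\Omega_i$, of radius $\sqrt\epsilon$ and centers $z_i$, into one half of $B$. Put
$$f_i=f_0\cdot\min\big\{1,\ e^{(\|x-z_i\|^2-\epsilon)/2}\big\}.$$
This is the minimum of $f_0$ and a log-affine function, so it is log-concave. The densities $f_\xi$ vary by a factor of at most $e$ on $B$, so they lie in $\mathcal F(0,e)$. Lemma 11 gives the lower bound $c\epsilon^{-(d+4)/2}$. This accounts for the first term of $\Phi$ when $L<4d$.

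### G.2 Two Radial Profiles

We choose $a>0$ with $-a\ge s$, an interval $[u_-,u_+]$, and a function $\Psi$ with $\Psi'=1+q>1$. Put $G(e^u)=e^{\Psi(u)}$ on this interval, and extend $G$ as a constant to smaller radii. On the ball of radius $e^{u_+}$, define
$$g(x)=G(\|x\|),\qquad f_0=g^{-1/a},$$
and set $f_0=0$ outside it.

We have $\rho^2G''(\rho)/G(\rho)=\zeta(\log\rho)$, where $\zeta=q'+q+q^2$. So $f_0$ is $s$-concave when $\zeta\ge0$. In each construction below, we pack as many consecutive open intervals as possible into $[u_-,u_+]$. We call them *shells* and denote their number by $N$.

**Profile I, for $L\ge4d$.** Take
$$a=\frac{1-1/L}d,\qquad\Psi(u)=u+\frac{\log u}d,\qquad u_+=\frac Ld.$$
Then $-a\ge s$, because $1/L\ge\theta$. Here $q=1/(du)$, and $\zeta\asymp q$ for $u\ge2$. On $[2,u_+]$, the density of $\log\|x\|$ is proportional to
$$e^{-du/(L-1)}u^{-1-1/(L-1)}\asymp1/u.$$

- If $\epsilon u_+\le2$, take $u_-=u_+/2$ and shells of half-width $h=\sqrt{\epsilon u_+}$.
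- If $\epsilon u_+>2$, take $u_-=1/\epsilon$ and shells of the form $(u,(1+\epsilon)u)$.

In both cases, $N\asymp\epsilon^{-1}\log(1+\sqrt{\epsilon L})$.

**Profile II, for $\kappa>0$.** Take
$$q=\min\{\kappa,1/\epsilon\},\qquad a=\frac{1+q}d,\qquad\Psi(u)=(1+q)u,\qquad[u_-,u_+]=\Big[0,\frac{\log R}d\Big].$$
The density of $\log\|x\|$ is constant on this interval. Use shells of half-width $h=\max\{\epsilon/q,\sqrt{\epsilon/q}\}$. If no shell fits, the second term of $\Phi$ is $O(\epsilon)$ and is dominated by the first. Otherwise,
$$N\asymp\frac{\log R}h=\epsilon^{-1}\min\{\kappa,\sqrt{\kappa\epsilon},1\}\log R.$$

**Common properties.** In both profiles, the mass of the inner ball is at most a constant times that of the annulus. Each shell therefore has probability $\asymp1/N$. The density of $\log\|x\|$ varies by a bounded factor on each shell.

For a shell with center $u_0$ and half-width $h$, put $q_0=q(u_0)$ and $p=1+q_0$. The definitions give, throughout the shell,
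$$q\asymp q_0,\quad\zeta\asymp pq_0,\quad q_0h\lesssim1,\quad q_0\min\{h,h^2\}\asymp\epsilon,\quad p\asymp a,\quad p\epsilon\le2.\tag{9}$$

### G.3 The Perturbations

Choose a symmetric $2\sqrt\epsilon$-separated set of $\asymp D$ unit vectors, and keep one from each antipodal pair. For each shell and each retained vector $\nu$, define
$$\Omega=\big\{e^{u_0+v}\omega:\ |v|<h,\ \|\omega\|=1,\ \|\omega-\nu\|<\sqrt\epsilon\big\}.$$
There are $J\asymp ND$ such sets. They and their reflections are disjoint, and each has probability $\asymp1/J$.

Let $\ell$ be the affine function tangent to $g$ at $e^{u_0}\nu$, and put $r=1-\ell/g\ge0$. For $x=e^{u_0+v}\omega$, Taylor's formula with integral remainder gives
$$r(x)=\int_0^v(1-e^{z-v})\,\zeta(u_0+z)\,e^{-\int_{u_0+z}^{u_0+v}q}\,dz+\frac p2\,e^{-\int_{u_0}^{u_0+v}q}\,\|\omega-\nu\|^2.$$
By (9), on the closure of $\Omega$,
$$r(x)\asymp p\big(q_0\chi(v)+\|\omega-\nu\|^2\big),\qquad\chi(v)=e^{-v}-1+v.\tag{10}$$

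Since $\chi(v)\gtrsim\min\{|v|,v^2\}$, there is a constant $c_1\in(0,1/4]$ such that $r\ge c_1p\epsilon$ on the boundary of $\Omega$. On the support of $f_0$, define
$$f_\Omega=\max\Big\{g,\ \frac\ell{1-c_1p\epsilon}\Big\}^{-1/a}.$$
This function is $s$-concave. It differs from $f_0$ exactly on $\{r<c_1p\epsilon\}$. That set is convex, contains $e^{u_0}\nu$, and misses the boundary of $\Omega$. So it lies in $\Omega$. Moreover,
$$f_\Omega\ge(1-c_1p\epsilon)^{1/a}f_0\ge(1-C\epsilon)f_0.$$

For $v\ge0$ we have $\chi(v)\le\min\{v,v^2\}$. By (10), there is a constant $c_2>0$ such that $r\le c_1p\epsilon/2$ whenever $0\le v\le c_2h$ and $\|\omega-\nu\|\le c_2\sqrt\epsilon$. This region carries a constant fraction of the mass of $\Omega$, and on it
$$f_\Omega\le(1-c_1p\epsilon/2)^{1/a}f_0\le(1-c\epsilon)f_0.$$

All hypotheses of Lemma 11 now hold. Each $f_\xi$ equals its maximum throughout the inner ball, so
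$$\|f_\xi\|_\infty\,|\{f_\xi>0\}|\le e^{d(u_+-u_-)}\le R.$$
Lemma 11 gives the lower bound $cND/\epsilon^2=cN\epsilon^{-(d+3)/2}$. Profile I and Section G.1 supply the first term of $\Phi$, and Profile II supplies the second. ∎

## H A Collection of Standard Results

**Fact 1 (Brunn–Minkowski; John).** For convex bodies, $|(1-\lambda)K+\lambda K'|^{1/d}\ge(1-\lambda)|K|^{1/d}+\lambda|K'|^{1/d}$. Every convex body has an affine image between $B$ and $dB$.

**Fact 2 ([6]).** For $d\ge2$, the nonempty compact convex subsets of $dB$ have an $\epsilon$-net of size $\exp(C\epsilon^{-(d-1)/2})$ in Hausdorff distance.

**Fact 3 ([20, 23]).** A family of sets defined by one first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, indexed by real parameters, has finite VC dimension $v$. By Sauer's lemma, it has at most $(p+1)^v$ traces on $p$ points.

**Fact 4 ([9]).** For a class of VC dimension $v\ge1$, we have $\mathbb E\sup_A|\mu_n(A)-P(A)|\le C\sqrt{v/n}$. With probability $1-\delta$, the supremum exceeds its mean by at most $\sqrt{\log(1/\delta)/(2n)}$.

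**Fact 5 ([5, Theorem 5.1]).** For a class of VC dimension $v\ge1$ and $n\ge2$, with probability at least $1-1/n$, every set $A$ in the class satisfies $|\sqrt{\mu_n(A)}-\sqrt{P(A)}|\le C\sqrt{v\log n/n}$.
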